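# Many-View ICA: Sample thresholds for recovering deterministic sources from noise diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Adaptive multiView ICA (AVICA) model, each of $m$ views mixes $k$ shared sources, corrupted by white Gaussian noise whose level depends on the view and the source. The known identifiability results for this model assume independent sources and infinitely many samples. We fix the number of samples $n$, let the number of views grow, and take the sources to be any $k$ linearly independent time courses. The mixing matrices are unrestricted and the noise levels are bounded above and below. Neither can be estimated consistently in this regime, but the sources can.

For $n\ge k+2$, the sources are identifiable up to scale and order if and only if no two of them have proportional noise levels across views. Under a quantitative form of this condition, a minimum distance estimator converges at the optimal rate $m^{-1/2}$ and tolerates a small fraction of adversarial views. For $n=k+1$, each view brings as many unknowns as observations. Recovery is still possible when the support of the limiting distribution of noise levels is a non-degenerate product set. For $n=k$, no estimator is uniformly consistent. Lastly, for $n\ge 2k+16$, we give a closed-form estimator that needs time and a number of views polynomial in $n$ and the conditioning of the problem.

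## 1 Introduction

Group studies in neuroimaging look for a response shared by many subjects, each of whom provides one view of it. Two quantities measure the amount of data: the number of subjects $m$ and the length $n$ of the response. The first grows as a cohort is enlarged, while the second is set by the stimulus. Moreover, responses evoked by one stimulus have little reason to be statistically independent.

Richard et al. (2021a) introduced AVICA, a form of group independent component analysis (ICA) with one unknown noise level per view and per source. They proved it identifiable for independent non-Gaussian sources. Shared ICA (ShICA; Richard et al., 2021b) extended this to Gaussian sources with diverse noise levels. Both results take the joint distribution of the views as known, which amounts to $n=\infty$.

These results leave open whether adding subjects is enough to recover the shared response exactly. An oracle that knows the mixing matrices and noise levels has an error of order $m^{-1/2}$. Without the oracle, each new view adds $k^2+k$ unknown parameters and only $kn$ numbers. This is an incidental parameter problem in the sense of Neyman and Scott (1948). Estimating the shared subspace and then running ICA cannot solve it, since a subspace of $\mathbb R^n$ does not determine which of its bases is the true one.

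In this paper, we show that the noise levels select the true basis, even though none of them can be estimated consistently. The smallest sample size at which this happens is exactly $k+1$. With $k+2$ samples we obtain a necessary and sufficient condition, and the oracle's rate in $m$. With $2k+16$ samples we obtain that rate in polynomial time. No distribution is assumed for the sources.

## 2 Many-view ICA

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $S^+$ for the pseudo-inverse of $S$, and $P_V$ for the orthogonal projector on a subspace $V$. Densities on the manifold $\mathrm{Gr}(k,n)$ of $k$-dimensional subspaces of $\mathbb R^n$ are taken with respect to the uniform probability. Throughout, $k\ge2$.

### 2.1 Model and likelihood

We observe $m$ matrices of size $k\times n$,
$$X^i=A^i(S+N^i),\qquad i=1,\dots,m. \tag{1}$$
The source matrix $S$ is deterministic, has rank $k$, and has rows $s_1,\dots,s_k$. The $A^i$ are arbitrary invertible matrices. All noise entries are independent centered Gaussians, and those in row $j$ of $N^i$ have variance $1/\tau^i_j$. This is AVICA conditioned on the sources, with $\tau_j^i=m(\lambda^i_j)^2/\sigma_j^2$ in its parametrization.

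When discussing estimation, we scale the rows of $S$ to unit norm and use the error
$$d(S,S')=\min_{\pi}\max_j\min_{\pm}\|s_j\pm s'_{\pi(j)}\|,$$
where $\pi$ ranges over permutations.

Let $G_m$ be the empirical distribution of the precision vectors $\tau^1,\dots,\tau^m$. The *noise diversity* of a distribution $G$ on $(0,\infty)^k$ is
$$\Delta(G)=\min_{a\ne b}\operatorname{Var}_G\big(\log(\tau_a/\tau_b)\big).$$
It vanishes exactly when two sources have proportional noise levels.

We eliminate $A^i$ by keeping only the row space $V^i$ of $X^i$. Our positive results therefore also cover tall mixing matrices of full column rank. For a precision vector $\tau$, put
$$T=\operatorname{diag}(\tau),\qquad M=T^{1/2}S,\qquad \Omega=M^\top M=\sum_j\tau_js_js_j^\top .$$
Let $Z$ be a $k\times k$ standard Gaussian matrix. For a matrix $Y$ with eigenvalues $\lambda_1,\dots,\lambda_k\ge0$, define
$$L_q(Y)=\mathbb E\big|\det\big(\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k})+Z\big)\big|^q .$$

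**Lemma 1 (Row-space likelihood).** *Let $q=n-k\ge1$, and let $S$ have any rank. The row space of a view with precisions $\tau$ has density*
$$p_{S,\tau}(V)=\exp\Big(-\tfrac12\|M(I-P_V)\|^2\Big)\frac{L_q(MP_VM^\top)}{L_q(0)}. \tag{2}$$
*Its maximizers are exactly the subspaces that contain the rows of $S$.*

We write $\mu_{S,G}$ for the mixture with density $p_{S,G}=\int p_{S,\tau}\,dG(\tau)$. The empirical distribution of $V^1,\dots,V^m$ has expectation $\mu_{S,G_m}$.

The next statement shows why row spaces carry information about individual sources.

**Proposition 1 (Views act as samples).** *Let $n=k+1$. Let $v$ be a unit null vector of a view, with a random sign, and let $\xi\sim\mathcal N(0,T^{-1})$. The total variation distance between the laws of $Sv$ and $\xi$ is at most $\mathbb P(\|S^+\xi\|\ge1)$.*

At low noise, the null vectors thus form a separation problem with one sample per view. Its unmixing matrix is $S$, and its components are made non-Gaussian by the variation of the noise levels. The theorems below do not use this approximation and do not assume low noise. Lemma 1 and Proposition 1 are proved in Appendix A.

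### 2.2 Identifiability with a fixed number of samples

**Theorem 1 (Identifiability of deterministic sources).** *Let $S,S'\in\mathbb R^{k\times n}$, with $S$ of rank $k$. Let $G,G'$ be probability measures with compact support in $(0,\infty)^k$. Assume one of the following:*

*(a) $n\ge k+2$ and $\Delta(G)>0$;*

*(b) $n=k+1$ and the support of $G$ is a product of $k$ sets, each with at least two points.*

*If $\mu_{S,G}=\mu_{S',G'}$, then $S=BS'$ for a scale and permutation matrix $B$.*

The competing distribution $G'$ need not be diverse. Condition (b) holds for independent non-constant noise levels. It also holds for dependent levels whose support is a box.

The proof is in Appendices B.1 and B.2. With two spare samples, rotating the projection of one source on the null plane changes the density by a trigonometric polynomial of degree at most two, whatever the noise levels. Under (a), a wrong basis produces higher harmonics. With one spare sample there is no such rotation, and we read the sources from the growth of the density in complex directions.

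**Proposition 2 (Limits of recovery).**

*(a) Let $n=k$, and let $S,S'$ be invertible, with unit rows, and equal except for their last row. For every $m$, all precisions and every estimator, the supremum of the expected error over these two source matrices and all mixing matrices is at least $d(S,S')/2$.*

*(b) If two sources have proportional noise levels, then for every $n$ a continuum of inequivalent source matrices give the same distribution of the data.*

*(c) For fixed $n>k$ and bounded precisions, no estimator has worst-case error $o(m^{-1/2})$, even if it knows every $A^i$ and $\tau^i$.*

See Appendix B.3 for the proof. Part (a) uses ill-conditioned mixing matrices, which model (1) allows.

### 2.3 Learning by minimum distance

Fix $\kappa\ge2$. We use the hypothesis
$$\|s_j\|=1,\qquad \sigma_{\min}(S)\ge1/\kappa,\qquad \tau^i\in[1/\kappa,\kappa]^k\quad\text{for all } i,j. \tag{H}$$

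Let $J$ range over the sets of $n'=\min(n,k+2)$ columns. Let $\hat\mu_J$ be the empirical distribution of the row spaces of the submatrices $X^i_J$. A rank-deficient submatrix is assigned an arbitrary subspace.

We compare measures on $\mathrm{Gr}(k,n')$ in the norm $\|\cdot\|_*$ dual to the Sobolev space $H^{k+1}$. This is a Hilbert norm. Point masses have bounded norm, because the manifold has dimension at most $2k$. Define
$$(\hat S,\hat G)\in\arg\min_{S,G}\ \sum_J\|\hat\mu_J-\mu_{S_J,G}\|_*, \tag{3}$$
where $S$ satisfies (H) and $G$ is any probability measure on $[1/\kappa,\kappa]^k$.

**Theorem 2 (Recovery from many views).** *Assume (H).*

*(a) Let $n\ge k+2$ and $\Delta(G_m)\ge1/\kappa$. Suppose that an adversary who sees all the data replaces at most $\varepsilon m$ views, where $\varepsilon\ge0$. Then*
$$\mathbb E\,d(\hat S,S)\le C\,(m^{-1/2}+\varepsilon),$$
*where $C$ depends only on $k$, $n$ and $\kappa$.*

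*(b) Let $n=k+1$. If $G_m$ converges weakly to a distribution satisfying condition (b) of Theorem 1, then $d(\hat S,S)\to0$ in probability.*

The rate in (a) is parametric, although the distribution of the noise levels is unrestricted within (H). The proof is in Appendix B.4. It uses compactness, so $C$ is not explicit. We do not claim that (3) can be solved in polynomial time.

### 2.4 A closed-form estimator of the sources

With about twice as many samples, linear algebra suffices. Let $\Omega^i$ be the matrix $\Omega$ of view $i$, restricted to the row space of $S$, and let $\bar\Omega$ be the average over views. On symmetric matrices $E$, consider the quadratic form
$$\mathcal Q(E)=\frac1m\sum_i\|\tilde\Omega^iE-E\tilde\Omega^i\|^2,\qquad \tilde\Omega^i=\bar\Omega^{-1/2}\Omega^i\bar\Omega^{-1/2}. \tag{4}$$
Its kernel reveals the sources. It depends only on the averages of $\Omega^i$ and $\Omega^i\otimes\Omega^i$, both of which have unbiased estimators once the row space is known. We write
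$$(A\otimes B)_{abcd}=A_{ab}B_{cd},\qquad (A\boxtimes B)_{abcd}=A_{ac}B_{bd}+A_{ad}B_{bc}.$$

**Algorithm 1: Closed-form many-view ICA**

**Input:** views $X^1,\dots,X^m$. Set $\nu=n-2k$.

1. Split the views into two halves. For each half, compute the top $k$-dimensional eigenspace of the average of the $P_{V^i}$.
2. For each view $X=X^i$, let $P$ project on the eigenspace computed from the other half. Set
$$H=(\nu-1)\,PX^\top\big(X(I-P)X^\top\big)^{-1}XP,\qquad \hat\Omega^i=H-kP,$$
$$\hat\Phi^i=\hat\Omega^i\otimes\hat\Omega^i-\frac{H\boxtimes H}{\nu-1}-\hat\Omega^i\boxtimes P-P\boxtimes\hat\Omega^i-k\,P\boxtimes P .$$
3. Average over $i$ and restrict the results to the first eigenspace, in an orthonormal basis $\hat O$. Call them $\hat\Omega$ and $\hat\Phi$.
4. Substitute $\hat\Omega$ and $\hat\Phi$ for the two averages in (4). Project a standard Gaussian symmetric matrix on the $k$ lowest eigenvectors of the resulting form. Let $\hat r_1,\dots,\hat r_k$ be the eigenvectors of the projected matrix.

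**Return** the normalized vectors $\hat O\hat\Omega^{1/2}\hat r_j$. If a step is undefined, return arbitrary unit vectors.

**Theorem 3 (Polynomial time and polynomially many views).** *Assume (H), $\Delta(G_m)\ge1/\kappa$ and $n\ge2k+16$. There is an absolute constant $C$ such that, for all $m\ge2$ and $\eta\in(0,1/2)$, the output of Algorithm 1 satisfies*
$$d(\hat S,S)\le \frac{(n\kappa/\eta)^C}{\sqrt m}$$
*with probability at least $1-\eta$.*

The cost is linear in $m$ and polynomial in $n$. The proof is in Appendix C.

## 3 Related work

The closest results are the identifiability theorems for AVICA and ShICA (Richard et al., 2021a,b). Pandeva and Forré (2023) add view-specific sources. These works assume independent sources and concern the population distribution. The use of noise diversity for separation is due to ShICA, and parallels separation by varying source variances (Pham and Cardoso, 2001). When $n=\infty$, one can estimate and jointly diagonalize the covariances of the views. In our regime, no such covariance can be estimated consistently.

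Xu et al. (2026) identify dependent components across domains, with a common mixing matrix and domain-specific scalings. Auddy and Yuan (2023) study the sample complexity of single-view ICA, and Bi et al. (2026) that of multi-environment ICA. In these works the sources are random. Here they are a fixed matrix, each view has its own mixing, and the error vanishes at fixed $n$.

For deterministic signals, generalized canonical correlation analysis identifies a shared subspace (Sørensen et al., 2021). Yang and Ma (2025) study its estimation from many noisy matrices, and find errors that need not vanish as matrices are added. Neither work identifies a basis of the subspace.

Several of our tools are classical:

- Treating incidental parameters through a mixing distribution goes back to Kiefer and Wolfowitz (1956). Chamberlain and Moreira (2009) remove them by invariance.
- Seeking linear constraints that hold for every mixing distribution is the idea of functional differencing (Bonhomme, 2012).
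- Formula (2) belongs to noncentral multivariate distribution theory (James, 1964). For one source, Proposition 1 reduces to the approximation of Geary (1930).
- The robustness of (3) is a general feature of minimum distance estimators (Donoho and Liu, 1988).
- Step 4 of Algorithm 1 is the commutant method of Maehara and Murota (2011).

## Conclusion

In the AVICA model, diverse noise levels and many views can replace independence, non-Gaussianity and long recordings. Under the conditions of Theorem 2, $k+1$ samples allow consistent recovery and $k+2$ samples allow the oracle's rate in the number of views. With unrestricted mixing, $k$ samples do not suffice.

Two questions remain open: the exact diversity condition and optimal rate at $n=k+1$, and polynomial-time recovery below $2k+16$ samples. Our results rely on Gaussian noise that is white and acts on the sources, and we have not evaluated the estimators on data.

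## References

- Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
- Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z. and Calhoun, V. D. (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.
- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.
- Chamberlain, G. and Moreira, M. J. (2009). Decision theory applied to a linear panel data model. *Econometrica* 77.
- Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.
- Geary, R. C. (1930). The frequency distribution of the quotient of two normal variates. *J. R. Stat. Soc.* 93.
- James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* 35.
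- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
- Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Pandeva, T. and Forré, P. (2023). Multi-view independent component analysis with shared and individual sources. *UAI*.
- Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.
- Richard, H., Ablin, P., Hyvärinen, A., Gramfort, A. and Thirion, B. (2021a). Adaptive multi-view ICA: estimation of noise levels for optimal inference. arXiv:2102.10964.
- Richard, H., Ablin, P., Thirion, B., Gramfort, A. and Hyvärinen, A. (2021b). Shared independent component analysis for multi-subject neuroimaging. *NeurIPS*.
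- Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.
- Sørensen, M., Kanatsoulis, C. I. and Sidiropoulos, N. D. (2021). Generalized canonical correlation analysis: a subspace intersection approach. *IEEE Trans. Signal Process.* 69.
- von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15.
- Xu, D., Parkkonen, L., Magliacane, S. and Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.
- Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

## A Likelihood

### A.1 Proof of Lemma 1

A view has the same row space as $T^{1/2}(S+N)$, which is Gaussian with mean $M$ and independent entries of variance one. Write a $k\times n$ matrix as $BO_V^\top$, where the columns of $O_V$ form an orthonormal basis of its row space $V$. By the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2), Lebesgue measure becomes a constant times $|\det B|^q\,dB\,dV$. Moreover,
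$$\|BO_V^\top-M\|^2=\|B-MO_V\|^2+\|M(I-P_V)\|^2 .$$
Integrating over $B$ gives the exponential in (2) times $\mathbb E|\det(MO_V+Z)|^q$. By orthogonal invariance of $Z$, this expectation equals $L_q(MP_VM^\top)$. The case $M=0$ fixes the constant.

The function $b\mapsto\mathbb E|\det(\operatorname{diag}(b)+Z)|^q$ is even and convex in each $b_j$. So $L_q$ is nondecreasing in each eigenvalue, and $L_q(MP_VM^\top)\le L_q(MM^\top)$. Both factors in (2) are therefore maximal when $V$ contains the rows of $S$, and the first is maximal only then. ∎

### A.2 Closed forms for one and two spare samples

Expand $\det(\operatorname{diag}(b)+Z)=\sum_{I}\big(\prod_{j\in I}b_j\big)\det Z_{I^cI^c}$. Distinct principal minors of $Z$ are orthogonal in $L^2$, and a minor of size $l$ has second moment $l!$. Hence
$$L_2(Y)=\sum_I(k-|I|)!\prod_{j\in I}\lambda_j=\int_0^\infty e^{-x}\det(xI+Y)\,dx. \tag{5}$$

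For $q=1$ we use a standard device from random matrix theory:
$$|\det F|=(2\pi)^{-k/2}\int_{\mathbb R^k}(\det F)^2e^{-\|Fw\|^2/2}\,dw .$$
Take $F=\Lambda^{1/2}+Z$ with $\Lambda=\operatorname{diag}(\lambda)$. Put $z=w/\sqrt{1+\|w\|^2}$ and $C_z=I-zz^\top$.

Weighting the law of $F$ by $e^{-\|Fw\|^2/2}$ gives total mass $(1-\|z\|^2)^{k/2}e^{-z^\top\Lambda z/2}$. After normalization, the weighted law is that of $(\Lambda^{1/2}C_z^{1/2}+Z)C_z^{1/2}$. We have $\det C_z=1-\|z\|^2$ and $dw=(1-\|z\|^2)^{-k/2-1}dz$, so all powers of $1-\|z\|^2$ cancel. By (5),
$$L_1(\Lambda)=(2\pi)^{-k/2}\int_{\|z\|<1}\int_0^\infty e^{-z^\top\Lambda z/2-x}\det(xI+\Lambda C_z)\,dx\,dz. \tag{6}$$
Thus $L_1$ extends to a symmetric entire function of the eigenvalues, and hence to an entire function of a complex matrix. For nonnegative eigenvalues, Jensen's inequality gives
$$L_1(Y)\ge\sqrt{\det Y}. \tag{7}$$

### A.3 Proof of Proposition 1

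Identify the row space $U$ of $S$ isometrically with $\mathbb R^k$, so that $\Omega$ is positive definite. Put $u=P_Uv=S^+Sv$. Formula (2) becomes
$$p_{S,\tau}=e^{-u^\top\Omega u/2}\,L_1\big(\Omega(I-uu^\top)\big)/L_1(0). \tag{8}$$
For uniform $v$, the vector $u$ has density $\Gamma(\frac{k+1}2)\pi^{-(k+1)/2}(1-\|u\|^2)^{-1/2}$ on the unit ball. Also $L_1(0)=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$.

By (7), the actual density of $u$ on the unit ball is therefore at least $(2\pi)^{-k/2}\sqrt{\det\Omega}\,e^{-u^\top\Omega u/2}$. This is the density of $S^+\xi$, which proves the bound. ∎

### A.4 Local coordinates for $n=k+2$

Let $S$ have rank $k$ and row space $U$. Let $W=S^+$ have columns $w_1,\dots,w_k$, and let the two columns of $O$ form an orthonormal basis of $U^\perp$. For $\rho\in\mathbb R^{k\times2}$ in a small ball $\mathcal B$ around zero, put
$$Q(\rho)=W\rho+O\,(I-\rho^\top W^\top W\rho)^{1/2}.$$
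The columns of $Q(\rho)$ are orthonormal, and $SQ(\rho)=\rho$. Let $V(\rho)$ be their orthogonal complement. This is a smooth chart of $\mathrm{Gr}(k,k+2)$ around $U$, which we call the *chart of $S$*.

By (2) and (5), every $\tilde S$ satisfies $p_{\tilde S,\tau}(V(\rho))=\Psi_\tau\big(\tilde S\tilde S^\top,\tilde SQ(\rho)\big)$, where
$$\Psi_\tau(F,\rho)=\frac1{k!}\,e^{-\frac12\sum_j\tau_j\|\rho_j\|^2}\int_0^\infty e^{-x}\det\big(xI+T(F-\rho\rho^\top)\big)\,dx \tag{9}$$
and $\rho_j\in\mathbb R^2$ is row $j$ of $\rho$.

Let $\partial_a$ be the linear vector field that rotates $\rho_a$. Let $\mathcal E$ be the space of distributions on $\mathcal B$ that are even in $\rho$ and annihilated by $\partial_a(\partial_a^2+1)(\partial_a^2+4)$ for every $a$. This space does not depend on $S$ and is closed under distributional limits. Its smooth elements have no harmonic of order three or more in the angle of any $\rho_a$.

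**Lemma 2.** *The following hold in the chart of $S$.*

*(i) For every compactly supported $G$, we have $p_{S,G}\in\mathcal E$.*

*(ii) Fix $a\neq b$ and set $\rho_j=0$ for $j\notin\{a,b\}$. Write $r_a=\|\rho_a\|^2$, $r_b=\|\rho_b\|^2$ and $c=\rho_a\cdot\rho_b$. Let $\tilde S$ have row space $U$, and put $\omega_{jl}=w_j^\top\tilde S^\top T\tilde Sw_l$. Then*
$$p_{\tilde S,\tau}=e^{-\frac12(\omega_{aa}r_a+\omega_{bb}r_b)-\omega_{ab}c}\,(\alpha_0+\alpha_1c-\alpha_2c^2). \tag{10}$$
*The $\alpha_l$ are smooth functions of $(\tilde S,\tau,r_a,r_b)$. Moreover, $\alpha_2$ is strictly positive and does not depend on $(r_a,r_b)$.*

*Proof.* (i) The function (9) is even in $\rho$. Rotating $\rho_a$ leaves the exponential unchanged. In the determinant it changes only the off-diagonal entries of row $a$ and column $a$, which are trigonometric polynomials of degree one. So the determinant has degree at most two in the angle.

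(ii) Put $\tilde M=T^{1/2}\tilde S$, $F=\tilde M[w_a,w_b]$ and $R=\begin{pmatrix}r_a&c\\c&r_b\end{pmatrix}$. The exponent in (9) is $-\frac12\operatorname{tr}(F^\top FR)$. The determinant equals
$$\det(xI+\tilde M\tilde M^\top)\,\det(I_2-K_xR),\qquad K_x=F^\top(xI+\tilde M\tilde M^\top)^{-1}F .$$
Since $F$ has rank two, $K_x$ is positive definite. The claim follows from
$$\det(I_2-K_xR)=1-\operatorname{tr}(K_xR)+(r_ar_b-c^2)\det K_x .\qquad∎$$

## B Proofs

### B.1 Proof of Theorem 1(a)

First let $n=k+2$. By Lemma 1, the row space $U$ of $S$ is the unique maximizer of $p_{S,G}$. The continuous densities $p_{S,G}$ and $p_{S',G'}$ coincide, so $S'$ also has rank $k$ and row space $U$.

Work in the chart of $S'$. Fix $a\ne b$ and small $r_a,r_b>0$. For $\tilde S=S'$ we have $\omega_{ab}=0$, so (10) shows that $p_{S',G'}$ is a polynomial of degree at most two in $c$. For $\tilde S=S$, the function
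$$f(c)=\int e^{-\frac12(\omega_{aa}r_a+\omega_{bb}r_b)-\omega_{ab}c}(\alpha_0+\alpha_1c-\alpha_2c^2)\,dG(\tau)$$
is entire. It agrees with that polynomial for $|c|\le\sqrt{r_ar_b}$, hence everywhere.

On the compact support of $G$, the coefficients $\alpha_0,\alpha_1$ are bounded and $\alpha_2$ is bounded away from zero. So for large real $|c|$, $|f(c)|$ is at least a positive constant times $c^2\int e^{-\omega_{ab}c}\,dG$. This integral must stay bounded as $c\to\pm\infty$, which forces $\omega_{ab}=0$ on the support of $G$.

Put $B=SS'^+$, so that $S=BS'$. We have shown that $B^\top TB$ is diagonal for every $\tau$ in the support. For two such points $\tau,\tilde\tau$, the matrix
$$(B^\top TB)^{-1}B^\top\tilde TB=B^{-1}T^{-1}\tilde TB$$
is diagonal. So every column of $B$ is an eigenvector of $T^{-1}\tilde T$. If a column had nonzero entries in two positions $j\ne l$, then $\tau_j/\tau_l$ would be constant on the support, contradicting $\Delta(G)>0$. Thus $B$ is a scale and permutation matrix.

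For $n>k+2$, choose a set $J_0$ of $k$ columns with $S_{J_0}$ invertible. The row space of $X_J$ is a function of that of $X$, so $\mu_{S_J,G}=\mu_{S'_J,G'}$ for every $J\supset J_0$ of size $k+2$. Hence $S_J=B_JS'_J$ with $B_J$ a scale and permutation matrix. The columns in $J_0$ determine $B_J$, so it does not depend on $J$. Note that we used only the distributions of $k+2$ columns at a time. ∎

### B.2 Proof of Theorem 1(b)

We first control the factor $L_1$ near imaginary directions.

**Lemma 3.** *Let $\Omega$ range over a compact set of positive definite matrices, and let $y\in\mathbb R^k\setminus\{0\}$. There are a neighborhood of $\mathrm iy$ in $\mathbb C^k$ and constants $c,C,t_0>0$ such that, for $u$ in this neighborhood and $t\ge t_0$, the quantity*
$$\ell(u)=t^{-1/2}L_1\big(\Omega(I-tuu^\top)\big)$$
*satisfies $c\le\operatorname{Re}\ell(u)\le|\ell(u)|\le C$.*

*Proof.* Take a bounded neighborhood on which $\operatorname{Re}(u^\top\Omega u)\le-c_1<0$ for all the matrices $\Omega$. The characteristic polynomial of $\Omega(I-tuu^\top)$ is
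$$\det(\lambda I-\Omega)+t\,u^\top\operatorname{adj}(\lambda I-\Omega)\,\Omega u .$$
The factor of $t$ has degree $k-1$, bounded coefficients, and leading coefficient $u^\top\Omega u$. By Rouché's theorem, $k-1$ eigenvalues lie in a fixed disk for large $t$. The trace shows that the last one is $\lambda_1=-t\,u^\top\Omega u+O(1)$.

The determinant in (6) is affine in $\lambda_1$. The integrand there is thus $O\big(t(1+x)^ke^{-x-c_1tz_1^2/2}\big)$. Integrating over $z_1$ gives $|\ell|\le C$.

At $u=\mathrm iy$ all eigenvalues are positive, and (7) gives $\ell(\mathrm iy)\ge\|y\|\sqrt{\det\Omega}$. Since $\ell$ is holomorphic and bounded, Cauchy's estimate bounds its gradient near $\mathrm iy$, uniformly in $t$ and $\Omega$. The lower bound follows on a smaller neighborhood. ∎

By Lemma 1, $S$ and $S'$ have the same row space, which we identify with $\mathbb R^k$. Let $K$ and $K'$ be the sets of matrices $\Omega$ generated by $(S,\operatorname{supp}G)$ and $(S',\operatorname{supp}G')$. The two mixtures of (8) are entire functions of $u$ that agree on the real unit ball. They are therefore the same function $p$ on $\mathbb C^k$.

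For $u$ close to $\mathrm iy$, Lemma 3 gives
$$\limsup_{t\to\infty}\frac2t\log|p(\sqrt t\,u)|\le\max_{\Omega\in K}\operatorname{Re}(-u^\top\Omega u). \tag{11}$$
Equality holds if $u^\top\Omega u$ is real on $K$. Indeed, $\operatorname{Re}p(\sqrt t\,u)$ is then at least a constant times $\sqrt t\int e^{-tu^\top\Omega u/2}dG$. The same statements hold for $K'$.

*Step 1.* Let $\underline\tau_j<\overline\tau_j$ be the extreme values of $\tau_j$ on the support of $G$. Since the support is a product, $\Omega^*=\sum_j\overline\tau_js_js_j^\top$ belongs to $K$ and dominates all of $K$. Applying the equality case at $u=\mathrm iy$ to both $K$ and $K'$ gives
$$\max_{\Omega'\in K'}y^\top\Omega'y=y^\top\Omega^*y\qquad\text{for all }y .$$
The left side depends only on the squares $(s'_j\cdot y)^2$. So $\Omega^*$ is a linear combination of the $s'_js_j'^\top$, and every $\Omega'\in K'$ satisfies
$$\Omega^*-\Omega'=\sum_jd_j\,s'_js_j'^\top\qquad\text{with all }d_j\ge0. \tag{12}$$

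*Step 2.* Fix a source $b$ and a nonzero $y\perp s_b$. Let $w_b$ be column $b$ of $S^+$, and take $u=\mathrm iy+hw_b$ with small $h>0$. For $\Omega\in K$ we have $\Omega w_b=\tau_bs_b$, so
$$-u^\top\Omega u=y^\top\Omega y-h^2\tau_b$$
is real. The first term does not involve $\tau_b$, so the maximum over the product support is $y^\top\Omega^*y-h^2\underline\tau_b$.

Equality in (11) for $K$, and the inequality for $K'$, yield some $\Omega'_h\in K'$ with
$$y^\top\Omega'_hy-h^2\,w_b^\top\Omega'_hw_b\ \ge\ y^\top\Omega^*y-h^2\underline\tau_b .$$
Since $0\preceq\Omega_h'\preceq\Omega^*$, this implies
$$w_b^\top\Omega'_hw_b\le\underline\tau_b,\qquad y^\top(\Omega^*-\Omega'_h)y\le h^2\underline\tau_b .$$
Let $\Omega'\in K'$ be a limit point as $h\to0$. The first inequality gives $\Omega'\ne\Omega^*$, because $w_b^\top\Omega^*w_b=\overline\tau_b$. The second, together with (12), then gives $s'_j\cdot y=0$ for some $j$.

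The hyperplane $s_b^\perp$ is thus covered by the finitely many hyperplanes $s_j'^\perp$, so it equals one of them. Every row of $S$ is parallel to a row of $S'$, which proves the claim. ∎

### B.3 Proof of Proposition 2

(a) Let $y_1,\dots,y_k$ be the rows of $S+N^i$. Draw $A^i$ at random, independently of the noise and across views, so that it keeps the first $k-1$ rows and replaces the last by $\sum_{j<k}g_jy_j+\zeta y_k$. Here $g$ is standard Gaussian, $\zeta$ has a random sign, and $-\log|\zeta|$ is uniform on $[R,2R]$.

Write $y_k=\sum_{j<k}c_jy_j+he$, where $e$ is a unit normal to the first $k-1$ rows. Almost surely $h\ne0$. In the basis $(y_1,\dots,y_{k-1},e)$, the new row has coordinates $(g+\zeta c,\zeta h)$. Given the noise, their law is within total variation $e^{-R}\|c\|+|\log|h||/R$ of that of $(g,\zeta)$.

By dominated convergence, the laws of the $m$ views under $S$ and $S'$ are at distance $\delta_R\to0$ as $R\to\infty$. By the triangle inequality, the two averaged risks sum to at least $(1-\delta_R)\,d(S,S')$.

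(b) Suppose that $\tau_a^i=c\,\tau_b^i$ in all views. Multiply row $a$ of $S+N^i$ by $\sqrt c$, so that rows $a$ and $b$ have equal noise variances. Rotate these two rows by a common angle, rescale them, and absorb the inverse operations into $A^i$. The data are unchanged, the noise is still as in (1), and the source directions vary with the angle.

(c) With the other parameters fixed, the Kullback–Leibler divergence between $S$ and $S'$ is at most $\frac m2\|S-S'\|^2\max_{i,j}\tau^i_j$. Obtain $S'$ from $S$ by a rotation of $\mathbb R^n$ through an angle of order $m^{-1/2}$, in a plane containing $s_1$. Le Cam's two-point bound gives the claim. ∎

### B.4 Proof of Theorem 2

The parameter set in (3) is compact when distributions carry the weak topology, and $(S,G)\mapsto\mu_{S_J,G}$ is continuous. For two parameters, put
$$\mathsf D=\sum_J\|\mu_{S_J,G}-\mu_{S'_J,G'}\|_* .$$

Without corruption, $\hat\mu_J$ is an average of $m$ independent bounded elements of a Hilbert space, with mean $\mu_{S_J,G_m}$. Its expected deviation is $O(m^{-1/2})$. Corruption moves it by $O(\varepsilon)$. By the triangle inequality, $\mathsf D$ between $(S,G_m)$ and $(\hat S,\hat G)$ has expectation $O(m^{-1/2}+\varepsilon)$.

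Part (b) follows. Indeed, by Theorem 1(b) and compactness, the discrepancy from the limit $(S,G)$ is bounded away from zero on $\{d(S,S')\ge\delta\}$, for every $\delta>0$.

For part (a), it remains to prove that on the parameter set
$$d(S,S')\le C\,\mathsf D\qquad\text{whenever }\Delta(G)\ge1/\kappa. \tag{13}$$
We begin with a local statement.

**Lemma 4.** *Let $n=k+2$. Let $S_l$ and $S'_l$ converge to a matrix $S$ of rank $k$. Let $G_l,G'_l$ be supported in $[1/\kappa,\kappa]^k$, with $G_l\to G$ and $\Delta(G)>0$. Then there are diagonal matrices $D_l\to I$ such that*
$$\|S_l-D_lS'_l\|=O\big(\|\mu_{S_l,G_l}-\mu_{S'_l,G'_l}\|_*\big).$$

*Proof.* Choose orthonormal bases $O_l\to O$ of the null spaces of $S'_l$. Let $D_l$ be the diagonal part of $S_lS_l'^+$, and write
$$D_l^{-1}S_l=S'_l+h_l\,(\Xi_lS'_l+\Theta_lO_l^\top).$$
Here $\Xi_l$ has zero diagonal, $\|\Xi_l\|^2+\|\Theta_l\|^2=1$, and $0\le h_l\to0$.

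If the lemma fails, then along a subsequence $h_l>0$, the distance between the two measures is $o(h_l)$, and $(\Xi_l,\Theta_l)\to(\Xi,\Theta)\ne0$.

Express both densities in the chart of $S'_l$. On a fixed ball $\mathcal B$, these charts converge with all their derivatives to the chart of $S$. A fixed test function on $\mathcal B$ therefore corresponds to test functions that are bounded in $H^{k+1}$. It follows that
$$h_l^{-1}\,(p_{S_l,G_l}-p_{S'_l,G'_l})\to0$$
as distributions on $\mathcal B$.

Let $\tilde G_l$ be the image of $G_l$ under $\tau\mapsto D_l^2\tau$. Then $\tilde G_l\to G$ and $p_{S_l,G_l}=p_{D_l^{-1}S_l,\tilde G_l}$. Taylor's formula gives, uniformly on $\mathcal B$,
$$p_{S_l,G_l}=p_{S'_l,\tilde G_l}+h_l\dot p+o(h_l),\qquad \dot p=\frac d{dh}\Big|_{h=0}p_{S+h(\Xi S+\Theta O^\top),\,G},$$
where $\dot p$ is read in the chart of $S$. By Lemma 2(i), both $p_{S'_l,\tilde G_l}$ and $p_{S'_l,G'_l}$ lie in $\mathcal E$. So $\dot p$ is a distributional limit of elements of $\mathcal E$, and $\dot p\in\mathcal E$. This step needs no control on $G'_l-G_l$.

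*The matrix $\Theta$ vanishes.* Put $\Psi=\int\Psi_\tau(SS^\top,\cdot)\,dG$. The contribution of $\Xi$ to $\dot p$ is even in $\rho$. The matrix $\Theta$ does not change $SS^\top$ to first order, so its contribution is
$$\big\langle\nabla\Psi(\rho),\ \Theta\,(I-\rho^\top W^\top W\rho)^{1/2}\big\rangle .$$
This function is odd, so it must vanish. Its linear term at zero is $\nabla^2\Psi(0)[\rho,\Theta]$. By (9), $\Psi(\rho)\le e^{-\|\rho\|^2/(2\kappa)}\Psi(0)$ near zero, so the Hessian is negative definite. Hence $\Theta=0$.

*The matrix $\Xi$ vanishes.* Fix $a\neq b$ and apply (10) to $\tilde S=(I+h\Xi)S$, for which
$$\omega_{ab}=h\,(\tau_a\Xi_{ab}+\tau_b\Xi_{ba})+O(h^2).$$
Then $\dot p$ is a polynomial of degree at most three in $c$, and the coefficient of $c^3$ is
$$\int e^{-\frac12(\tau_ar_a+\tau_br_b)}\,\alpha_2(\tau)\,(\tau_a\Xi_{ab}+\tau_b\Xi_{ba})\,dG(\tau).$$
We have $c=\sqrt{r_ar_b}\cos\theta$, where $\theta$ is the angle between $\rho_a$ and $\rho_b$. Since $\dot p$ has no third harmonic, this coefficient vanishes for all small $r_a,r_b>0$.

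The coefficient is the Laplace transform of a compactly supported signed measure in $(\tau_a,\tau_b)$, so that measure is zero. As $\alpha_2>0$, we get $\tau_a\Xi_{ab}+\tau_b\Xi_{ba}=0$ for $G$-almost every $\tau$. The ratio $\tau_a/\tau_b$ is not constant, so $\Xi_{ab}=\Xi_{ba}=0$.

Thus $(\Xi,\Theta)=0$, a contradiction. ∎

Suppose now that (13) fails. Then there are parameters with $d(S_l,S'_l)>l\,\mathsf D_l$, and in particular $\mathsf D_l\to0$. Pass to a convergent subsequence. The limit of $G_l$ has diversity at least $1/\kappa$. By Appendix B.1, after permuting and changing the signs of the rows of $S'_l$, both $S_l$ and $S_l'$ converge to the same matrix $S$.

Choose $J_0$ with $S_{J_0}$ invertible, and apply Lemma 4 to every $J\supset J_0$ of size $k+2$. Comparing the columns in $J_0$ shows that the resulting diagonal matrices agree up to $O(\mathsf D_l)$. Hence $\|S_l-D_lS'_l\|=O(\mathsf D_l)$ for a single diagonal sequence $D_l\to I$. All rows have unit norm, so $D_l=I+O(\mathsf D_l)$. This gives $d(S_l,S'_l)=O(\mathsf D_l)$, a contradiction. ∎

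## C Closed-form estimator: detailed computations

We prove Theorem 3. The symbol $\mathsf p$ denotes a quantity bounded by $(n\kappa/\eta)^C$ for an absolute constant $C$, which may change between occurrences. We may assume that $m$ exceeds any fixed such quantity, since otherwise the theorem follows from $d\le\sqrt2$.

The algorithm is invariant under left multiplication of each view by an invertible matrix. We may therefore take each view to be $M$ plus standard Gaussian noise. Let $U$ be the row space of $S$, and let $q=n-k$.

### C.1 The shared subspace

Consider one view. After orthogonal changes of basis, $M$ has rows $\sqrt{\omega_j}\,e_j$, where the $\omega_j\ge\kappa^{-3}$ are the nonzero eigenvalues of $\Omega$. By symmetry,
$$\mathbb EP_V=\operatorname{diag}(\pi_1,\dots,\pi_k,\beta,\dots,\beta).$$
We bound $\pi_j-\beta$ from below.

Let $\Pi$ project on the orthogonal complement of the rows other than $j$. It has rank $q+1$. Put $\alpha=\Pi_{jj}$, and let $x$ be the image of row $j$ under $\Pi$. Then $P_V=I-\Pi+xx^\top/\|x\|^2$.

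Given $\Pi$, the vector $x$ is Gaussian on the range of $\Pi$, with identity covariance and mean $\sqrt{\omega_j}\,\Pi e_j$. The Poisson representation of the noncentral chi-square gives
$$\mathbb E\Big[\frac{xx^\top}{\|x\|^2}\,\Big|\,\Pi\Big]=\frac{1-g}{q+1}\,\Pi+g\,\frac{\Pi e_je_j^\top\Pi}{\alpha},\qquad g=\mathbb E\Big[\frac{2N}{2N+q+1}\,\Big|\,\alpha\Big],$$
where $N$ is Poisson with mean $\omega_j\alpha/2$.

The law of $\Pi$ is invariant under permutations of the coordinates $j,k+1,\dots,n$. So the terms without $g$ cancel in $\pi_j-\beta$. Write $\beta$ as an average over the last $q$ coordinates, and use $\sum_{l>k}\Pi_{jl}^2\le\alpha-\alpha^2$. This gives
$$\pi_j-\beta\ \ge\ \mathbb E\Big[g\Big(\alpha-\frac\alpha{q+1}-\frac{1-\alpha}q\Big)\Big]\ \ge\ \mathbb E\big[g\,(\alpha-1/q)\big].$$

The diagonal entries of $\Pi$ in those $q+1$ coordinates sum to at least $q-k+2\ge18$. Hence $\mathbb E\alpha\ge18/(q+1)$. The variable $g$ is an increasing function of $\alpha$, and $g\ge\frac{2\alpha}{q+3}(1-e^{-\omega_j/2})$. Chebyshev's association inequality yields
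$$\pi_j-\beta\ \ge\ \mathbb Eg\,\big(\mathbb E\alpha-1/q\big)\ \ge\ (1-e^{-\omega_j/2})/n^3 .$$

In each half of the views, the expected average of the $P_{V^i}$ therefore has top eigenspace $U$, with a gap of at least $1/\mathsf p$. The mean squared deviation of this average is at most $k/\lfloor m/2\rfloor$. By Markov's inequality and the Davis–Kahan theorem, with probability at least $1-\eta/3$ both projectors of step 1 satisfy
$$\|P-P_U\|\le\mathsf p/\sqrt m. \tag{14}$$

### C.2 The two moments

Fix a view, and condition on the other half, assuming that its projector $P$ satisfies (14). First consider the auxiliary law in which the view has mean $MP$ instead of $M$.

In an orthonormal basis adapted to $P$, write the view as $[X_1,X_2]$. Then $R=X_2X_2^\top$ is a standard Wishart matrix of size $k$ with $k+\nu$ degrees of freedom, independent of $X_1$. On the range of $P$, we have $H=(\nu-1)X_1^\top R^{-1}X_1$. The inverse Wishart moments are (von Rosen, 1988)
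$$\mathbb ER^{-1}=\frac I{\nu-1},\qquad \mathbb E\,R^{-1}\otimes R^{-1}=\frac{(\nu-2)\,I\otimes I+I\boxtimes I}{\nu(\nu-1)(\nu-3)} .$$
With $F=X_1^\top X_1$, they give
$$\mathbb E[H\mid X_1]=F,\qquad \mathbb E\Big[H\otimes H-\frac{H\boxtimes H}{\nu-1}\,\Big|\,X_1\Big]=F\otimes F .$$
Put $\Omega_P=P\Omega P$. The Gaussian moment formulas give $\mathbb EF=\Omega_P+kP$ and
$$\operatorname{Cov}(F)=\Omega_P\boxtimes P+P\boxtimes\Omega_P+k\,P\boxtimes P .$$
Under the auxiliary law, $\hat\Omega^i$ and $\hat\Phi^i$ are thus unbiased for $\Omega_P$ and $\Omega_P\otimes\Omega_P$.

Each diagonal entry of $R^{-1}$ is the reciprocal of a $\chi^2_{\nu+1}$ variable. Its eighth moment is at most one, since $\nu\ge16$. Hence both statistics have fourth moments at most $\mathsf p$.

The chi-square divergence of the true law from the auxiliary one is $e^{\|M(I-P)\|^2}-1\le\mathsf p/m$. By Cauchy–Schwarz, under the true law the two means move by at most $\mathsf p/\sqrt m$, and the second moments are at most $\mathsf p$. Also $\|\Omega_P-\Omega\|\le\mathsf p/\sqrt m$.

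The views of one half are independent given the other half. Apply Chebyshev's inequality to each half. Outside a further event of probability $\eta/3$, the averages of $\hat\Omega^i$ and $\hat\Phi^i$ are within $\mathsf p/\sqrt m$ of those of $\Omega^i$ and $\Omega^i\otimes\Omega^i$.

### C.3 From the moments to the sources

Put $b_j=\hat O^\top s_j$. By (14), the matrix with rows $b_j$ has smallest singular value at least $1/(2\kappa)$. In these coordinates $\Omega^i=\sum_j\tau_j^ib_jb_j^\top$, and the eigenvalues of $\bar\Omega$ lie in $[1/\mathsf p,\mathsf p]$.

Let $\bar\tau_j$ be the average of $\tau_j^i$ over views. Set $t^i_j=\tau^i_j/\bar\tau_j$ and $r_j=\sqrt{\bar\tau_j}\,\bar\Omega^{-1/2}b_j$. The $k$ vectors $r_j$ satisfy $\sum_jr_jr_j^\top=I$, so they are orthonormal, and $\tilde\Omega^i=\sum_jt_j^ir_jr_j^\top$. Therefore
$$\mathcal Q(E)=\sum_{a\ne b}\Big(\frac1m\sum_i(t^i_a-t^i_b)^2\Big)(r_a^\top Er_b)^2 .$$
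Since $t^i_j\ge\kappa^{-2}$, we have $|t^i_a-t^i_b|\ge\kappa^{-2}|\log(t_a^i/t_b^i)|$. Each coefficient is thus at least $\kappa^{-4}\Delta(G_m)\ge\kappa^{-5}$. The kernel of $\mathcal Q$ is the span of the $r_jr_j^\top$, and its other eigenvalues are at least $\kappa^{-5}$.

By C.2 and the bounds on $\bar\Omega$, the estimated form is within $\mathsf p/\sqrt m$ of $\mathcal Q$. By Davis–Kahan, the projector used in step 4 is within $\mathsf p/\sqrt m$ of the projector on the kernel.

The exact projection of the Gaussian matrix is $\sum_j\gamma_jr_jr_j^\top$, with independent standard Gaussians $\gamma_j$. With probability at least $1-\eta/3$, the Gaussian matrix has norm at most $\mathsf p$ and the $\gamma_j$ are separated by at least $1/\mathsf p$. A last application of Davis–Kahan gives $\|\hat r_j-r_j\|\le\mathsf p/\sqrt m$, up to signs and order.

Finally,
$$\hat O\bar\Omega^{1/2}r_j=\sqrt{\bar\tau_j}\,\hat O\hat O^\top s_j,$$
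which is within $\mathsf p/\sqrt m$ of $\sqrt{\bar\tau_j}\,s_j$ by (14). Replacing $\bar\Omega$ and $r_j$ by their estimates and normalizing gives $d(\hat S,S)\le\mathsf p/\sqrt m$. ∎
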